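# ARBITRARY BOOMS IN TWO-SIDED ATTENTION MARKETS: A POWER-LAW DICHOTOMY FOR ANALYTIC SUBLINEAR RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For which ranking rules does an attention market optimize anything? Recent work shows that user choice, platform ranking and creator best responses jointly perform mirror descent when popularity enters as a power. We determine how far this extends for proportional-response dynamics, among analytic monotone rules whose popularity elasticity lies strictly between zero and one.

A rule in this class admits a potential for all creator costs and ranking weights if and only if it is a power law in popularity. Under every other rule, suitably tuned costs and weights produce endless booms with prescribed peaks. For any continuous recurrence of order $d$, a market with $d+5$ creators has peaks that obey the recurrence to any accuracy, at every boom, from an open set of initial states. The peaks range over an interval that depends only on the rule. For an explicit, arbitrarily small perturbation of mixed ranking, the interval can be $[0.01,0.99]$, even though the same creators have a strictly convex potential under the unperturbed ranking.

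## 1 INTRODUCTION

A platform that ranks content must turn engagement counts into scores. It may raise popularity to a power, add a pseudo-count to protect newcomers, or pass a linear score through a softmax. All three rules favor popular items, and they can be fitted to resemble one another. Does the choice matter for where the market ends up?

The question bears on the *invisible hand* that Anonymous (2027) identified in two-sided attention markets. In their model, users follow a logit rule, the platform ranks by a product of powers of quality and popularity, and creators best-respond to their exposure. They show that the resulting loop descends a potential, and that it converges globally when the potential is convex. They motivate the power form as an approximation to real ranking policies.

We show that the potential depends on the power form being exact. A creator's popularity is their own engagement divided by total engagement. Under a power law, the denominator cancels from the ranking. Under other rules it remains as a second channel of interaction, and this one scalar channel is enough to generate arbitrary dynamics.

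Our results concern proportional-response dynamics and the analytic, monotone, sublinear rules of Definition 1. The constructions choose both the creators' costs and their ranking weights.

First, for every such rule that is not a power law, the successive peaks of one creator's exposure can follow any continuous recurrence of order $d$ on a fixed interval, to any accuracy (Theorem 1). This takes $d+5$ creators, and at least $d+1$ are needed. Second, a market with a strictly convex potential can acquire this behavior under an arbitrarily small change of scores, with peaks spanning almost all possible exposures (Theorem 2). Third, power laws are exactly the rules in the class for which every market has a potential of any form (Theorem 3).

### 1.1 Related Work

**Attention markets as optimization.** Maldonado et al. (2018) proved convergence of trial-offer markets with fixed qualities, and Zhu et al. (2023) connected these markets to mirror descent. Zhu et al. (2025) and Anonymous (2027) treat best-responding creators under power-law rankings, and are the closest work to ours. The positive half of Theorem 3 is a routine extension of their potential. Our contribution is the converse.

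**Markets and games in which anything goes.** Sonnenschein (1973), Mantel (1974) and Debreu (1974) showed that individual optimization places almost no restriction on aggregate excess demand. Smale (1976) embedded arbitrary dynamics in competing populations, using interaction functions of all populations. Kozlov & Vakulenko (2013) obtained complex dynamics from many species sharing a few resources. Andrade et al. (2021) approximate arbitrary flows over a finite horizon by replicator dynamics, in a game whose size depends on the target and the accuracy. Anagnostides et al. (2026) exhibit chaos in autobidding. In our setting the interaction is fixed by the ranking rule, and each creator contributes only a weight and an increasing function of one variable. The number of creators depends only on $d$.

**Feedback through one aggregate.** Metz et al. (2008) relate optimization principles in evolution to one-dimensional environmental feedback, which parallels our dichotomy. Park & Pego (2024) study a gradient flow coupled through one mean. It converges with finitely many components, but infinitely many small components can push it back and forth along a curve of equilibria. We borrow the idea of small components driving large motion along such a curve.

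**Universal approximation.** Our use of $d$ data registers, an accumulator and a scratch register follows the register model of Kidger & Lyons (2020). Approximation by composed flows is studied by Li et al. (2023). Describing an oscillation through its successive maxima goes back to Lorenz (1963).

## 2 TWO-SIDED ATTENTION MARKETS WITH GENERAL RULES

We use the proportional-response (PR) model of Anonymous (2027), with a general ranking score. There are $n$ creators, and their exposures $\mathbf s$ lie in the open simplex $\Delta^\circ$. Creator $j$ chooses quality to maximize $s_jq-c_j(q)$, which gives the response $q_j=\zeta_j(s_j)$ with $\zeta_j=(c_j')^{-1}$.

We specify costs through responses. All our responses are smooth with positive derivative on $(0,1]$, satisfy $\zeta_j(1)\le1$, and equal a multiple of a positive power near $0$. The corresponding costs satisfy all the standing assumptions of Anonymous (2027). A *market* is a list of such responses together with ranking weights $\mu_j>0$. A common factor in the weights has no effect, so we do not normalize them.

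The platform assigns visibility proportional to $\mu_jR(q_j,\phi_j)$, where $\phi_j$ is popularity. Users multiply visibility by the social-influence factor $\phi_j^r$. With the *attention rule* $W(q,\phi):=R(q,\phi)\phi^r$, one epoch is

$$
Q=\sum_i s_iq_i,\qquad \phi_j=\frac{s_jq_j}{Q},\qquad s_j^+=\frac{\mu_jW(q_j,\phi_j)}{\sum_i\mu_iW(q_i,\phi_i)}. \tag{1}
$$

An *equilibrium* is a fixed point of (1).

**Definition 1 (Admissible rule).** An attention rule is *admissible* if $W=q^\alpha\phi^\kappa\omega(q,\phi)$, where $\omega$ is positive and real-analytic on a neighborhood of $[0,1]^2$, and the elasticities

$$
a:=\alpha+q\,\partial_q\log\omega,\qquad b:=\kappa+\phi\,\partial_\phi\log\omega
$$

satisfy $a\ge0$ and $0<b<1$ on $[0,1]^2$. It is a *power law* if $\omega$ does not depend on $\phi$.

Mixed ranking, $R=q^\alpha\phi^\beta$, is the power law with $\kappa=r+\beta$ and $\omega=1$. If $r,\beta',\phi_0>0$, $\alpha'\ge0$ and $r+\beta'<1$, then the pseudo-count, softmax and linear scores

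$$
q^{\alpha'}(\phi+\phi_0)^{\beta'},\qquad e^{\alpha'q+\beta'\phi},\qquad 1+\alpha'q+\beta'\phi
$$

give admissible rules that are not power laws. Since only $W$ enters (1), the departure from a power may also come from the users.

Put $A:=\alpha+\kappa$. Cancelling $Q^\kappa$ in (1) gives

$$
s_j^+=F_j/Y,\qquad F_j:=\mu_jq_j^As_j^\kappa\,\omega(q_j,\phi_j),\qquad Y:=\sum_iF_i. \tag{2}
$$

Write $e_j(s):=s\zeta_j'(s)/\zeta_j(s)$. Under mixed ranking, the potential $\Phi_{\rm BR}$ of Anonymous (2027) has a diagonal Hessian with entries $(1-\kappa-Ae_j)/s_j$. Hence, if

$$
Ae_j(s)<1-\kappa\qquad\text{for all }j\text{ and }s\in(0,1), \tag{3}
$$

then $\Phi_{\rm BR}$ is strictly convex. By their Theorem 4, every interior trajectory then converges to its unique minimizer.

**Definition 2 (Booms).** Given a threshold $\underline s$, a *boom* is a maximal run of consecutive epochs with $s_1^t>\underline s$. The *peak* $P_m$ is the largest value of $s_1^t$ in the $m$-th boom.

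**Definition 3 (Realization).** Let $J\subset(0,1)$ be a compact interval and let $f:[0,1]^d\to J$ be continuous. A market *$\varepsilon$-realizes* $f$ if there are a threshold $\underline s<\min J$ and an open set $\mathcal U\subset\Delta^\circ$ with the following properties.

- **(R1)** Every trajectory from $\mathcal U$ stays in a compact subset of $\Delta^\circ$ that contains no equilibrium. It has infinitely many booms, and
$$|P_{m+d}-f(P_m,\dots,P_{m+d-1})|\le\varepsilon\qquad\text{for all }m\ge1.$$
- **(R2)** Each $P_m$ is continuous on $\mathcal U$. There is a continuous map $\iota:J^d\to\mathcal U$ such that the trajectory from $\iota(\mathbf p)$ has $|P_i-p_i|\le\varepsilon$ for $i\le d$.
- **(R3)** Property (R1) persists when every update is perturbed within the simplex by an arbitrary error below some fixed positive size.

## 3 POTENTIAL FUNCTIONS AND ARBITRARY BOOMS

Table 1 places our results next to the known ones. All proofs are in the appendix.

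**Table 1:** PR dynamics under admissible rules.

| Rule | Potential in every market? | Long-run behavior |
|---|---|---|
| Mixed ranking | Yes (Anonymous, 2027) | Converges under (3) |
| Any power law | Yes (Theorem 3) | Interior limit points are equilibria |
| Any other rule | No (Theorem 3) | Peaks can follow any recurrence (Theorem 1) |

**Theorem 1 (Arbitrary booms).** *Let $W$ be admissible and not a power law. There is a compact interval $J\subset(0,1)$ of positive length, depending only on $W$, with the following property. For every $d\ge1$, every continuous $f:[0,1]^d\to J$ and every $\varepsilon>0$, some market with $d+5$ creators $\varepsilon$-realizes $f$.*

The interval does not shrink as $f$ becomes more complicated or $\varepsilon$ becomes smaller. For rules close to mixed ranking, it can be almost all of $(0,1)$.

**Theorem 2 (Fragility of global convergence).** *Let $\alpha,\beta,r\ge0$ with $0<r+\beta<1$, and let $J\subset(0,1)$ be any compact interval. For every sufficiently small $\delta>0$, and all $d,f,\varepsilon$ as in Theorem 1, there is a market with $d+4$ creators such that:*

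- *under the score $q^\alpha\phi^\beta$, it satisfies (3), so all interior trajectories converge to the same point;*
- *under the score $q^\alpha\phi^\beta e^{\delta(q+\phi^2)}$, it $\varepsilon$-realizes $f$.*

The two scores differ by a factor of at most $e^{2\delta}$. The market depends on $\delta$ and satisfies (3) with a small margin. Thus no positive tolerance on the score extends the convergence theorem to all strictly convex markets.

To rule out every possible extension of the potential, we use the term broadly. A *potential* is any continuous function on $\Delta^\circ$ that strictly decreases under (1) at every non-equilibrium state.

**Theorem 3 (Dichotomy).** *For an admissible rule $W$, the following are equivalent:*

1. *$W$ is a power law.*
2. *Every market has a potential.*
3. *In every market, every interior limit point of every trajectory is an equilibrium.*

Although Theorem 1 is approximate, it yields an exact form of chaos.

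**Corollary 1.** *Let $W$ be admissible and not a power law. There are a market with six creators and disjoint compact intervals $J_0,J_1$ such that, for every binary sequence $(i_m)_{m\ge1}$, some trajectory has $P_m\in J_{i_m}$ for all $m$.*

**Remark 1 (Number of creators).** If $2\varepsilon<|J|$, property (R2) forces $n\ge d+1$. So the counts in Theorems 1 and 2 are optimal up to an additive constant. Endless booms alone need only four creators in the setting of Theorem 1, and three in that of Theorem 2. Markets with two creators always converge.

## 4 A SOCIO-ECONOMIC INTERPRETATION OF THE CONSTRUCTION

Our markets consist of a *core* of two or three large creators and a *fringe* of small, low-quality ones. Three effects drive them.

**Near-neutral growth.** The core's costs are chosen so that a gain in exposure induces just enough extra quality to sustain it. The core therefore has a curve of equilibria, and a small persistent force can move it a long way.

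**Dilution.** The fringe takes exposure and produces almost no engagement. When it grows, total engagement falls, and each remaining engagement counts for more popularity. Under a power law this raises all scores by the same factor. Otherwise it favors the core creator with the higher popularity elasticity, whom we label creator 1. The core's responses are arranged so that a large creator 1 makes competition harder for the fringe. The result is a predator–prey cycle.

**Memory.** For most of the cycle, all fringe creators grow and shrink at nearly the same rate, so their relative sizes store information. During one slow phase, small differences in their responses transform this information. The outcome sets the height of the next boom.

## 5 FROM MARKETS TO PROGRAMMABLE OSCILLATORS

We now make these three effects precise. All norms are maximum norms.

### 5.1 Cores and a Normal Form

The quantity $G_i:=\log(F_i/s_i)$ is defined for positive exposures and qualities, whether or not the exposures sum to one. Consider $N\in\{2,3\}$ creators and a smooth curve $\Gamma:I\to\Delta^\circ$, where $I$ is an open interval. Suppose that $\Gamma_1(s)=s$, that $\Gamma_2'<0$, and that every $G_i$ vanishes along $\Gamma$ under best responses.

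Perturb the exposures to

$$
\big(s,\ \Gamma_2(s)-\nu\theta-\nu S,\ \Gamma_3(s)+\nu\theta\big), \tag{4}
$$

and multiply the best-response qualities of creators $i=1,2$ by $e^{\nu\rho_i}$. Here $\nu S$ is the exposure lost to the fringe. Define

$$
\ell_i:=\frac{dG_i}{d\nu}\Big|_{\nu=0},\quad \bar\ell:=\sum_i\Gamma_i\ell_i,\quad X:=s(\ell_1-\bar\ell),\quad V:=\theta+\Gamma_3(\ell_3-\bar\ell)-\Gamma_3'X .
$$

These are linear forms in $(\theta,S,\rho_1,\rho_2)$, with coefficients smooth in $s$. When $N=2$, we omit the third creator, $\theta$, $V$ and condition (C1) throughout.

**Definition 4 (Core).** These data form a *core* if the following hold for every $s\in I$.

- **(C1)** $|\partial V/\partial\theta|<1$. Let $\bar\theta$ solve $V=\theta$, and substitute it for $\theta$ in the next two conditions.
- **(C2)** For $S=0$, the linear map $(\rho_1,\rho_2)\mapsto(X,\bar\ell)$ is invertible.
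- **(C3)** $\partial X/\partial S>0$.

**Lemma 1.** *Every admissible rule that is not a power law has a core with three creators.*

**Lemma 2.** *In the setting of Theorem 2, for all small $\delta>0$, the perturbed rule has a core with two creators, with $I\supset J$ and $Ae_i<1-\kappa$ along $\Gamma$.*

A core with $k$ fringe creators approximates the vector field $\mathcal V$ given by

$$
\dot u=w-D(u),\qquad \dot y_j=g(u)+h_j\big(y_j-\Theta(u)\big),\qquad w:=\sum_{j=1}^ke^{y_j}. \tag{5}
$$

The function $\Theta$ is determined by the core. The functions $D,g,h_j$ are free.

**Lemma 3 (Normal form).** *Fix a core and $\underline s\in I$. There are a smooth increasing coordinate $u=u(s_1)$ on $I$, with $u(\underline s)=0$ and $[-4,0]\subset u(I)$, and a smooth function $\Theta$, for which the following holds.*

*Let $D,g,h_1,\dots,h_k$ be smooth, let $\mathcal C\subset u(I)\times\mathbb R^k$ be compact, and let $\varepsilon_2>0$. For all small $\nu>0$ there are a market with $N+k$ creators, coordinates $(u,\mathbf y,\theta)$ for its exposures, and a tube*

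$$
\mathcal T=\{(u,\mathbf y)\in\mathcal C,\ |\theta-\bar\theta(u,\mathbf y)|\le\varepsilon_3\},\qquad\varepsilon_3>0 .
$$

*One update from $\mathcal T$ preserves the inequality on $\theta$, and moves $(u,\mathbf y)$ by $\nu$ times a vector within $\varepsilon_2$ of $\mathcal V(u,\mathbf y)$. This remains true if the update is perturbed by at most $\nu^3$.*

### 5.2 Computing in the Fringe

In a narrow range of $u$, system (5) will reduce to

$$
\frac{dz_j}{d\tau}=\frac{\xi(\tau)+H_j(z_j)}{1-\chi(\tau)\sum_ie^{z_i}},\qquad 0\le\tau\le T. \tag{6}
$$

A *program* consists of smooth compactly supported functions $H_j$ and smooth controls $\xi$ and $\chi>0$. Near both ends of $[0,T]$, we require $\xi=0$ and $\chi$ constant.

A continuous map $\Lambda:\mathbb R^k\to\mathbb R^k$ is *programmable* if, on every compact set, it is a uniform limit of time-$T$ maps of programs whose denominators stay above $1/2$.

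**Lemma 4.** *Every composition of the following assignments is programmable:*

- *$z_j\leftarrow$ a constant;*
- *$z_j\leftarrow\psi(z_i)$, for $i\ne j$ and continuous $\psi$;*
- *when $k=d+2$, $(z_{d+1},z_{d+2})\leftarrow(\varphi(z_1,\dots,z_d),0)$, for continuous $\varphi$.*

### 5.3 Closing the Cycle

Define the *energy* $E(\mathbf z):=-1-\log\sum_je^{z_j}$, which is $1$-Lipschitz. A state of (5) with $u=0$ and $w<1$ has *label* $\mathbf Z=\mathbf y-w\mathbf 1$. Since $E(\mathbf Z)=w-1-\log w$, labeling is a homeomorphism from these states onto $\{E>0\}$.

**Lemma 5 (One cycle).** *Let $\Lambda$ be programmable. Let $K$ be compact, with $\Lambda(K)\subset\operatorname{int}K$ and $E(K)\subset u(I)\cap(0,\infty)$. For every $\varepsilon_1>0$ there are smooth $D,g,h_j$ such that every solution of (5) starting with label $\mathbf Z\in K$ does the following in bounded time.*

*It enters $u<0$, crosses $u=0$ upward, and then returns to $u=0$ downward, each time transversally. Its new label is within $\varepsilon_1$ of $\Lambda(\mathbf Z)$, and its maximum of $u$ is within $\varepsilon_1$ of $E(\Lambda(\mathbf Z))$.*

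Theorems 1 and 2 follow by taking $\Lambda$ to be a shift register that appends a value of $f$ and converts its oldest entry into energy.

## 6 CONCLUSION

Among admissible rules, PR dynamics have a potential in every market exactly when popularity enters as a power. Every other rule permits arbitrary recurrences of booms, with nearly the fewest creators possible. A convergence guarantee for pseudo-count, softmax or linear ranking must therefore restrict the costs or the weights.

Our markets are worst-case constructions. Their responses are finely tuned, their weights are unequal, and their cycles are slow. We do not treat equal weights, elasticities $b\ge1$, or the equilibrium-response dynamics of Anonymous (2027). It also remains to determine how large a margin in (3) compensates for a given departure from a power law.

## A PROOFS FOR SECTION 5

We construct each response on a compact subinterval of $(0,1)$, where it has positive elasticity and values in $(0,1)$. To extend it to $[0,1]$, extend its elasticity smoothly and positively. Make the elasticity constant near $0$, and let it drop quickly enough on the right that $\zeta(1)\le1$. This can be done while preserving any strict upper bound on the elasticity.

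Subscripts on $a$ and $b$ denote evaluation at $(q_i,\phi_i)$. Differentiating (2) gives

$$
dG_i=(a_i+b_i)\,d\log q_i-(1-b_i)\,d\log s_i-(b_i-\kappa)\,d\log Q. \tag{7}
$$

If only the log-qualities of creators 1 and 2 vary, by $\boldsymbol\rho=(\rho_1,\rho_2)$, then $(dG_1,dG_2)=M\boldsymbol\rho$, where

$$
M_{ij}:=(a_i+b_i)\mathbf 1_{i=j}-(b_i-\kappa)\phi_j .
$$

This matrix is invertible, because $b_i-\kappa<a_i+b_i$ and $\phi_1+\phi_2\le1$ give

$$
\det M=(a_1+b_1)(a_2+b_2)\Big(1-\sum_{i\le2}\phi_i\frac{b_i-\kappa}{a_i+b_i}\Big)>0 .
$$

### A.1 Proof of Lemma 1

**A base point.** Let $\underline b:=\min b>0$ and $\gamma^\circ(q,\phi):=q(1+a)/(a+b)$. For $q>0$ we have $q<\gamma^\circ\le q/\underline b$.

The analytic function $b-\kappa$ is not identically zero. It is therefore nonzero at some $(q_1,\phi_1)\in(0,\underline b)\times(0,1)$. Put $\gamma:=\gamma^\circ(q_1,\phi_1)<1$.

For every $\phi_2$, the intermediate value theorem gives $q_2\in(0,1)$ with $\gamma^\circ(q_2,\phi_2)=\gamma$. Since $b(q,\phi)\to\kappa$ uniformly as $\phi\to0$, a small $\phi_2>0$ gives $b_2\ne b_1$ and $\phi_3:=1-\phi_1-\phi_2>0$. Exchange the labels 1 and 2 if necessary, so that $b_1>b_2$.

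Set $e_i:=(1-b_i)/(a_i+b_i)>0$ for $i=1,2$. Set $q_3:=\gamma/(1+e_3)$, with $e_3>0$ so small that

$$
k_3:=1-b_3-(a_3+b_3)e_3\in(0,1).
$$

Then $q_i(1+e_i)=\gamma$ for all three creators. Choose exposures $s_i\propto\phi_i/q_i$ summing to one, and weights that make $G_i=0$. Near $s_3$, let $\zeta_3$ have constant elasticity $e_3$, with $\zeta_3(s_3)=q_3$.

**The curve.** Write a variation at the base point as $d\log q_i=e_i\,d\log s_i+\rho_i$, with $\rho_3=0$. Then

$$
d\log Q=\frac\gamma Q\sum_lds_l+\phi_1\rho_1+\phi_2\rho_2,
$$

and (7) becomes

$$
dG_i=(M\boldsymbol\rho)_i-(b_i-\kappa)\frac\gamma Q\sum_lds_l\quad(i=1,2),\qquad dG_3=-k_3\frac{ds_3}{s_3}-(b_3-\kappa)\,d\log Q. \tag{8}
$$

On the simplex, all three differentials vanish exactly when $\boldsymbol\rho=0$ and $ds_3=0$. The implicit function theorem therefore solves $G_1=G_2=G_3=0$ for $(q_1,q_2,s_3)$ as smooth functions of $s_1$. At the base point, $\Gamma'=(1,-1,0)$ and $d\log q_i/d\log s_i=e_i>0$ for $i=1,2$. So the solution defines increasing responses $\zeta_1,\zeta_2$ nearby.

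**The three conditions.** In (4) we have $\sum_lds_l=-S$ and $ds_3=\theta$. At the base point, (8) gives

$$
\ell_i=(M\boldsymbol\rho)_i+(b_i-\kappa)\gamma S/Q\quad(i=1,2),\qquad \partial\ell_3/\partial\theta=-k_3/s_3 .
$$

Since $\Gamma_3'=0$, we obtain $\partial V/\partial\theta=1-k_3(1-s_3)\in(0,1)$, which is (C1). The equation $V=\theta$ says that $\ell_3=\bar\ell$. Hence

$$
\bar\ell=\frac{s_1\ell_1+s_2\ell_2}{s_1+s_2},\qquad X=\frac{s_1s_2}{s_1+s_2}(\ell_1-\ell_2).
$$

Invertibility of $M$ gives (C2), and $b_1>b_2$ gives (C3). All the conditions are open, so they hold on an interval $I$ around the base point. □

### A.2 Proof of Lemma 2

Choose an open interval $I\supset J$ whose closure lies in $(0,1)$, and let $\Gamma(s)=(s,1-s)$. Here $a=\alpha+\delta q$ and $b=\kappa+2\delta\phi^2$, so the rule is admissible for small $\delta$. The equations $G_i=0$ read

$$
\log\mu_i+A\log q_i+\delta(q_i+\phi_i^2)=(1-\kappa)\log s_i. \tag{9}
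$$

At $\delta=0$ their solution is $q_i=(s_i^{1-\kappa}/\mu_i)^{1/A}$, with $e_1=e_2>0$. Take $\mu_1=1$, and take $\mu_2\ge1$ so large that $s_1^2q_1>s_2^2q_2$ on $\bar I$.

By the implicit function theorem and compactness, for small $\delta$ equation (9) has a smooth solution that is $C^1$-close to this one. It satisfies $q_i\in(0,1)$, $e_i>0$ and

$$
s_1^2q_1(1+e_2)>s_2^2q_2(1+e_1). \tag{10}
$$

Both $q_i$ and $\phi_i$ increase with $s_i$ along $\Gamma$. Differentiating (9) therefore gives $Ae_i<1-\kappa$.

To compute $\ell_i$, compare the state (4) with the point of $\Gamma$ that has the same $s_i$. They differ only in that the other creator has lost exposure $\nu S$. By (7),

$$
\ell_i=(M\boldsymbol\rho)_i+2\delta\phi_i^2\,q_{3-i}(1+e_{3-i})\,S/Q .
$$

We have $X=s_1s_2(\ell_1-\ell_2)$ and $\bar\ell=s_1\ell_1+s_2\ell_2$, so (C2) holds. Substituting $\phi_i=s_iq_i/Q$ shows that (C3) is equivalent to (10). □

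### A.3 Proof of Lemma 3

**The market.** Let $\rho_1,\rho_2$ be smooth functions on $I$, to be chosen below. For $i=1,2$, replace the core response by

$$
\zeta_i(z)\exp\big(\nu\rho_i(\Gamma_i^{-1}(z))\big).
$$

Let $\Psi(q):=q^A\omega(q,0)$. Its elasticity $a(q,0)+\kappa$ lies between two positive constants. Give every fringe creator the weight $\mu:=\nu^{1-\kappa}/\Psi(\sqrt\nu)$, and define the response of the $j$-th one by

$$
\mu\,\Psi(\zeta_{N+j}(z))=z^{1-\kappa}\exp\big(\nu h_j(\log(z/\nu))\big). \tag{11}
$$

Write the fringe exposures as $\nu e^{x_j}$, put $S:=\sum_je^{x_j}$, and write the core exposures as in (4). We use these formulas for $(s,\mathbf x,\theta)$ in a fixed compact set, on which all estimates below are uniform. For small $\nu$, all responses have positive elasticity there, and the fringe qualities lie between two positive multiples of $\sqrt\nu$.

**One epoch.** The fringe has total engagement $O(\nu^{3/2})$. Hence $G_i=\nu\ell_i+o(\nu)$ in the core. By (11), $G_{N+j}=\nu h_j(x_j)+o(\nu)$ in the fringe. Since the fringe has exposure $O(\nu)$,

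$$
Y=\sum_is_ie^{G_i}=1+\nu\bar\ell+o(\nu).
$$

It follows that

$$
s^+=s+\nu X+o(\nu),\qquad x_j^+=x_j+\nu\big(h_j(x_j)-\bar\ell\big)+o(\nu),\qquad\theta^+=V+o(1). \tag{12}
$$

These error terms also absorb a perturbation of size $\nu^3$ in the exposures.

By (C1), $|\theta^+-\bar\theta^+|\le c\,|\theta-\bar\theta|+o(1)$ for some $c<1$. So any fixed bound $|\theta-\bar\theta|\le\varepsilon_3$ is preserved when $\nu$ is small. Under this bound, the increments of $(s,\mathbf x)$ divided by $\nu$ are within $O(\varepsilon_3)+o(1)$ of

$$
\dot s=\sigma_1(s)S+X_0(s),\qquad\dot x_j=h_j(x_j)-\sigma_2(s)S-\ell_0(s).
$$

The coefficients $\sigma_1,\sigma_2$ depend only on the core, and $\sigma_1>0$ by (C3). By (C2), a suitable choice of $\rho_1,\rho_2$ makes $X_0,\ell_0$ any prescribed smooth functions.

**Change of coordinates.** Define

$$
\frac{d\Theta}{ds}=\frac{\sigma_2}{\sigma_1},\qquad\frac{du}{ds}=\frac{e^\Theta}{\sigma_1},\qquad u(\underline s)=0,\qquad y_j=x_j+\Theta .
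$$

Choose the additive constant in $\Theta$ large enough that $[-4,0]\subset u(I)$, and regard $\Theta$ as a function of $u$. The system becomes (5), with

$$
D=-e^\Theta X_0/\sigma_1,\qquad g=\sigma_2X_0/\sigma_1-\ell_0 .
$$

Thus $D$ and $g$ can be prescribed freely. Finally choose $\varepsilon_3$ small, and then $\nu$ small. □

### A.4 Proof of Lemma 4

We use two kinds of elementary maps.

- A *scaling* applies an increasing affine map to each coordinate.
- A *drift* is the time-one map of (6) with $H=0$ and constant controls $\xi$ and $\chi\ge0$. It is defined where the denominator stays above $1/2$.

Let $\mathcal A$ be the class of continuous maps that are, on each compact set, uniform limits of compositions of elementary maps. This class is closed under composition and under locally uniform limits.

**Step 1: the assignments belong to $\mathcal A$.** Fix $i\ne j$, $\lambda>0$, $C\in\mathbb R$ and a compact set of inputs. For small $t>0$, let $B$ be the scaling

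$$
z_i\mapsto\lambda z_i,\qquad z_j\mapsto t^2z_j-1/t,\qquad z_l\mapsto z_l-1/t\quad(l\ne i,j).
$$

After $B$, apply the drift with $\xi=Ct$ and $\chi=t$. It moves all coordinates by a common amount $O(t)$. Throughout the drift, the sum in the denominator is therefore $e^{\lambda z_i}+O(t)$, where $z_i$ is the original input. The common displacement is

$$
Ct+Ct^2e^{\lambda z_i}+O(t^3).
$$

Subtract $Ct$ from every coordinate and apply $B^{-1}$. The net effect is to add $Ce^{\lambda z_i}+O(t)$ to $z_j$ and to change the other coordinates by $O(t^2)$. Hence $z_j\leftarrow z_j+Ce^{\lambda z_i}$ belongs to $\mathcal A$.

By the Stone–Weierstrass theorem, constants and these exponentials span a dense subspace of the continuous functions on each compact interval. So $z_j\leftarrow z_j+\psi(z_i)$ belongs to $\mathcal A$ for every continuous $\psi$. Assigning a constant to $z_j$ is a limit of scalings. This gives the first two assignments.

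For the third, approximate $\varphi$ by a finite sum of terms $C\exp(\sum_{i\le d}\lambda_iz_i)$, again by Stone–Weierstrass. Set $z_{d+1}$ and $z_{d+2}$ to zero. For each term, accumulate $\sum_i\lambda_iz_i$ in $z_{d+2}$, add $Ce^{z_{d+2}}$ to $z_{d+1}$, and reset $z_{d+2}$ to zero.

**Step 2: every map in $\mathcal A$ is programmable.** Fix a composition of elementary maps defined on a compact set. Its $m$-th scaling is the time-one map of affine equations $\dot z_j=H_{m,j}(z_j)$. Choose $R_0$ so that every path traced during the composition lies in $(-R_0,R_0)^k$. Cut off each $H_{m,j}$ so that it is unchanged on $[-R_0,R_0]$ and supported in $(-2R_0,2R_0)$. Put

$$
H_j(z):=\sum_{m\ge1}H_{m,j}(z-4R_0m).
$$

The summands have disjoint supports, and $H_j=0$ on $[-R_0,R_0]$. Drifts can therefore be executed directly.

To execute the $m$-th scaling, set $\chi=0$. Use $\xi=4R_0m/\tau_0$ for time $\tau_0$, then $\xi=0$ for time $1$, and then $\xi=-4R_0m/\tau_0$ for time $\tau_0$. Since $H$ is bounded, the first and last stages are translations up to an error $O(\tau_0)$. As $\tau_0\to0$, the resulting map converges uniformly to the given composition.

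It remains to smooth the controls. Multiply both by a smooth cutoff, with values in $[0,1]$, that vanishes near the switching times and endpoints and equals $1$ outside a set of small measure. Then add a small positive constant to $\chi$. These changes are bounded and small in $L^1$, and they increase $\chi$ by at most that constant. By compactness, the original denominators exceed $1/2$ by a uniform margin. Grönwall's inequality now shows that the paths change arbitrarily little and that the denominators remain above $1/2$. □

### A.5 Proof of Lemma 5

Decrease $\varepsilon_1$ so that the $\varepsilon_1$-neighborhood of $\Lambda(K)$ lies in $K$. Fix a program that approximates $\Lambda$ within $\varepsilon_1/2$ on a compact neighborhood of $K$. Fix an interval $[E_-,E_+]\subset u(I)\cap(0,\infty)$ that contains $E(K)$ in its interior.

Let $L$ be large and put $\eta:=e^{-L/2}$. Implicit constants below do not depend on $L$.

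**The vector field.** Choose a smooth function $U$ such that

- $U(u)=u$ for $u\ge0$;
- $U\le0$ on $[-3,0]$, and $U=-L$ on $[-2,-1]$;
- $U(u)=-(E_++1)(u+3)$ for $u\le-3$.

Let $u_0:=-3/2$ and $h_j(x):=\eta H_j(x+\Theta(u_0)+L)$. On the interval parametrized by

$$
u=u_0-\eta\int_0^\tau\frac{d\tau'}{\chi(\tau')},\qquad0\le\tau\le T,
$$

set $D=\eta^2/\chi(\tau)$ and $g=\eta\,\xi(\tau)$.

Attach a margin of width $\eta^2$ to each end of this interval. On the margins, let $g=0$ and let $D$ pass smoothly and monotonically from its end value to $1$. We call the interval together with its margins the *window*. It has width $O(\eta)$ and lies inside $(-2,-1)$. Outside the window, set $D=1$ and $g=-U'$.

**Motion outside the window.** Extend the label to all states by $\mathbf Z:=\mathbf y-(w+U(u))\mathbf 1$. Then

$$
E(\mathbf Z)=(w-1-\log w)+U(u). \tag{13}
$$

Outside the window, $\dot u=w-1$ and $\dot w=-wU'+\sum_ie^{y_i}h_i$. Therefore

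$$
\dot Z_j=h_j-\sum_ie^{y_i}h_i,\qquad|\dot Z_j|\le O(\eta)(1+w)=O(\eta)(2+\dot u). \tag{14}
$$

While $E(\mathbf Z)\in[E_-,E_+]$, equation (13) has three consequences.

1. We have $U(u)\le E_+$, so $-4<u\le E_+$.
2. On $[-3,0]$ we have $w-1-\log w\ge E_-$. So $|\dot u|$ is bounded below, and each passage takes time $O(1)$.
3. On $u\ge0$ and on $u\le-3$, the quantity $\log w$ is bounded. Its derivative is $-1+O(\eta)$ in the first region and $E_++1+O(\eta)$ in the second. So a visit to either region lasts time $O(1)$ and contains exactly one turn of $u$.

By (14), the label changes by $O(\eta)$ on each of these pieces. For large $L$, the energy therefore cannot reach an endpoint of $[E_-,E_+]$ on a piece that starts with label within $O(\eta)$ of $K$. The three estimates thus hold throughout such a piece.

**Descent through the window.** Put $\mathbf z:=\mathbf y+L\mathbf 1$. In the window, $\mathbf z=\mathbf Z+w\mathbf 1$ and $w=\eta^2\sum_ie^{z_i}$. At entry $w<1$, so (13) gives $w=O(\eta^2)$. Hence $\mathbf z$ is within $O(\eta)$ of the initial label.

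In either margin, let $\chi$ denote the adjacent end value of the control. As long as $1-\chi\sum_ie^{z_i}\ge1/4$, we have $-\dot u\ge\eta^2/(4\chi)$. The margin is thus crossed in time $O(1)$, during which $\mathbf z$ moves by $O(\eta)$. The program's denominator exceeds $1/2$ at both ends, so the required inequality persists.

Between the margins,

$$
\dot\tau=\eta\Big(1-\chi(\tau)\sum_ie^{z_i}\Big),\qquad\dot z_j=\eta\Big(\xi(\tau)+H_j\big(z_j+\Theta(u_0)-\Theta(u)\big)\Big).
$$

Since $\Theta(u_0)-\Theta(u)=O(\eta)$, this is (6) up to an error $O(\eta)$. By Grönwall's inequality, the solution leaves the window downward with $w=O(\eta^2)$. Its label is then within $\varepsilon_1/2+O(\eta)$ of the image under $\Lambda$ of the initial label. In particular, it lies in $K$.

**Ascent through the window.** After turning in $u\le-3$, the solution returns to the window with $w>1$. By (13), $L\le w\le2L$ at entry. In the window, $\dot u\ge w-1$ and $\dot y_j=O(\eta)$. The crossing therefore takes time $O(\eta)$ and changes $\mathbf y$ by $O(\eta^2)$. It changes $\mathbf Z$ by $O(L\eta^2)=O(\eta)$.

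The solution then crosses $u=0$, turns, and returns to $u=0$. All crossings are transversal, by the second consequence above. At the upper turn $w=1$, so (13) gives $u=E(\mathbf Z)$. Taking $L$ large proves both error bounds. □

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorems 1 and 2

For Theorem 1, take the core of Lemma 1 and any compact interval $J\subset I$ of positive length. For Theorem 2, take the core of Lemma 2. Fix $\underline s\in I$ below $J$, and let $u$ be the coordinate of Lemma 3. None of these choices depends on $d$, $f$ or $\varepsilon$.

**The return map.** Put $k=d+2$ and $J':=u(J)$. Let $\tilde f:(J')^d\to J'$ be $f$ written in the coordinate $u$. Fix a small $\varepsilon_1>0$. Choose $C$ so large that

$$
|E(\mathbf z)+1+z_{d+2}|\le\varepsilon_1\qquad\text{on }K_0:=(J'-C)^{d+1}\times(-1-J').
$$

Let $K$ be the closed $3\varepsilon_1$-neighborhood of $K_0$. For small $\varepsilon_1$, we have $E(K)\subset u(I)\cap(0,\infty)$.

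For $i\le d$, let $p_i(\mathbf z)$ be the point of $J'$ nearest to $z_i+C$. Define

$$
\Lambda(\mathbf z):=\big(p_2-C,\ \dots,\ p_d-C,\ \tilde f(\mathbf p)-C,\ \tilde f(\mathbf p)-C,\ -1-p_1\big).
$$

This map takes values in $K_0$, and $|E(\Lambda(\mathbf z))-p_1(\mathbf z)|\le\varepsilon_1$. It is programmable by Lemma 4: assign $z_{d+1}$, then $z_{d+2}$, and then $z_1,\dots,z_d$ in order, each from the next coordinate. Apply Lemma 5 to $\Lambda$, $K$ and $\varepsilon_1$.

**Passing to the market.** Let $\Sigma$ be the compact set of states with $u=0$, $w<1$ and label in $K$. The cycles starting in $\Sigma$ form a compact set on which $\mathcal V\ne0$. Let $\mathcal C$ be a compact neighborhood of this set on which $\mathcal V\ne0$.

By Grönwall's inequality and transversality, there is a positive $\varepsilon_2<\min_{\mathcal C}\|\mathcal V\|$ with the following property. Suppose a piecewise smooth curve starts in $u\le0$ within $\varepsilon_2$ of a point of $\Sigma$, and its velocity is within $2\varepsilon_2$ of $\mathcal V$ while it is in $\mathcal C$. Then it completes the cycle of Lemma 5 inside the interior of $\mathcal C$, with both errors at most $2\varepsilon_1$. In particular, it ends in $\Sigma$, so the property applies again.

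Take the market of Lemma 3 for $\mathcal C$ and $\varepsilon_2$. Let $\mathcal U$ consist of the states with

$$
u<0,\qquad\operatorname{dist}((u,\mathbf y),\Sigma)<\varepsilon_2,\qquad|\theta-\bar\theta|<\varepsilon_3 .
$$

Interpolate the values $(u,\mathbf y)$ of a trajectory from $\mathcal U$ linearly, with time step $\nu$. For small $\nu$, the resulting curve satisfies the velocity bound. By induction, the trajectory stays in $\mathcal T$ and completes infinitely many cycles, each containing exactly one boom. The compact set $\mathcal T\subset\Delta^\circ$ contains no equilibrium, because $\varepsilon_2<\min_{\mathcal C}\|\mathcal V\|$.

**The peaks.** Let $\mathbf p^m$ be the value of $\mathbf p$ at the label that starts cycle $m$. Then

$$
\big\|\mathbf p^{m+1}-\big(p_2^m,\dots,p_d^m,\tilde f(\mathbf p^m)\big)\big\|\le2\varepsilon_1,\qquad|u(P_m)-p_1^m|\le3\varepsilon_1 .
$$

Following each entry through the shift gives

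$$
|u(P_{m+i-1})-p_i^m|\le(2i+1)\varepsilon_1\quad(i\le d),\qquad|u(P_{m+d})-\tilde f(\mathbf p^m)|\le(2d+3)\varepsilon_1. \tag{15}
$$

Uniform continuity of $f$, and of $u^{-1}$ near $J'$, now gives (R1) when $\varepsilon_1$ is small enough. The last sentence of Lemma 3 gives (R3).

For (R2), the interpolated curve depends continuously on the initial state and crosses $u=0$ transversally. So each peak is continuous on $\mathcal U$. Given $(\pi_1,\dots,\pi_d)\in J^d$, take the label in $K_0$ with $z_i=u(\pi_i)-C$ for $i\le d$ and with the last two coordinates fixed. Move the corresponding point of $\Sigma$ to $u=-\varepsilon_2/2$ and set $\theta=\bar\theta$. This defines a continuous map $\iota$, and (15) with $m=1$ gives the required accuracy.

**Convexity in Theorem 2.** The core satisfies $Ae_i<1-\kappa$ by Lemma 2. On the compact ranges used, this survives the $O(\nu)$ modification in Section A.3. For a fringe creator with quality $q$ and elasticity $e$, we have $\Psi(q)=q^A\exp(\delta q)$, so (11) gives

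$$
(A+\delta q)\,e=1-\kappa+\nu h_j' .
$$

Here $q$ is at least a positive multiple of $\sqrt\nu$, and $e$ is bounded away from zero. Hence $\delta qe>\nu h_j'$ for small $\nu$, and so $Ae<1-\kappa$. Extending all responses with this bound preserved gives (3). □

### B.2 Proof of Theorem 3

**(1)⇒(2).** For a power law, $F_j$ is an increasing function of $s_j$ alone. Put

$$
\Phi(\mathbf s):=\sum_j\int_{1/2}^{s_j}\log\frac z{F_j(z)}\,dz .
$$

If $s_j<z<s_j^+$, then $z/F_j(z)<s_j^+/F_j(s_j)=1/Y$. If $s_j^+<z<s_j$, the inequality is reversed. Unless $\mathbf s^+=\mathbf s$, it follows that

$$
\Phi(\mathbf s^+)-\Phi(\mathbf s)<-\log Y\sum_j(s_j^+-s_j)=0 .
$$

**(2)⇒(3).** Let $\Phi$ be a potential, and suppose $\mathbf s^{t_i}\to\bar{\mathbf s}\in\Delta^\circ$. The monotone sequence $\Phi(\mathbf s^t)$ then converges to $\Phi(\bar{\mathbf s})$. By continuity, $\Phi(\bar{\mathbf s}^+)=\lim_i\Phi(\mathbf s^{t_i+1})=\Phi(\bar{\mathbf s})$. So $\bar{\mathbf s}$ is an equilibrium.

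**(3)⇒(1).** If $W$ is not a power law, Theorem 1 gives a trajectory that stays in a compact subset of $\Delta^\circ$ with no equilibrium. Its limit points violate statement 3. □

### B.3 Proof of Corollary 1

Choose disjoint compact intervals $J_0,J_1$ of positive length in the interior of $J$. Choose a continuous $f:[0,1]\to J$ that maps each of them onto $J$. Apply Theorem 1 with $d=1$ and with $\varepsilon$ smaller than the distance from $J_0\cup J_1$ to the endpoints of $J$.

Through $\iota$, each $P_m$ is a continuous function on $K_1:=J$. By (R2), $P_1(K_1)\supset J_0\cup J_1$.

Suppose $K_m$ is a compact interval with $P_m(K_m)\supset J_0\cup J_1$. It has a compact subinterval $K_{m+1}$ with $P_m(K_{m+1})=J_{i_m}$. By (R1), the function $P_{m+1}$ comes within $\varepsilon$ of both endpoints of $J$ on $K_{m+1}$. Its image therefore contains $J_0\cup J_1$, and the induction continues.

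Any point of $\bigcap_mK_m$ gives the required trajectory. □

### B.4 Proof of Remark 1

Suppose $n\le d$. The simplex then embeds in $\mathbb R^{d-1}$. By the Borsuk–Ulam theorem, $\iota$ takes the same value at two opposite points of the boundary of $J^d$. These points differ by $|J|$ in some coordinate, so (R2) gives $|J|\le2\varepsilon$.

For endless booms alone, repeat Section B.1 with one fringe creator, the constant map $\Lambda\equiv-1-p$ for some $p\in J'$, and $K_0=\{-1-p\}$. This uses $N+1$ creators.

With two creators, $q_1$ and $\phi_1$ increase with $s_1$, while $q_2$ and $\phi_2$ decrease. Since $W$ is monotone, $s_1^+$ is an increasing function of $s_1$. Every trajectory is therefore monotone and converges. □
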